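# A Square-Root Law for ADMM on Time-Varying Linear and Quadratic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ADMM on a linear or convex quadratic program in standard form whose cost vector and right-hand side change between passes, while the matrices and the penalty stay fixed. The primal-dual solutions can jump however slowly the data move, so tracking bounds based on the drift of the solution give no useful estimate. We show that if the data move by at most $\delta$ per pass and the iterates stay in a set of diameter $R$, then, apart from a decaying transient, every residual is at most $\sqrt{2R\delta}+850\kappa^2\delta$. Here $\kappa$ is an explicit condition number that does not depend on the moving data. We also show that the iterates do stay bounded whenever the data are bounded and each problem is solvable. No uniqueness, constraint qualification or strict complementarity is needed.

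A "constant step" regime attains the first term, up to $O(\delta)$, for every choice of the matrices. For linear programs with small $\delta$, a spiraling regime attains the order of the second term. When only the cost moves, the worst-case residual is $O(\delta)$ precisely when the Hessian is positive definite on the nullspace of the constraint matrix.

## 1 Introduction

The alternating direction method of multipliers (ADMM) [5] is often run on a problem that changes while it is being solved, as in real-time control [16]. We consider one pass of ADMM for each member of a sequence of problems

$$\min\ \tfrac12x^TQx+c_k^Tx\quad\text{s.t.}\quad Ax=b_k,\ x\ge0,\qquad k=0,1,2,\dots\tag{1}$$

Each pass starts from the output of the previous one. Throughout, $Q$ is symmetric positive semi-definite, $A$ is $m\times n$ of rank $m\ge1$, and $Q$, $A$ and the penalty $\rho>0$ are fixed.

A typical tracking result reads as follows. If pass $k$ contracts by a factor $\lambda<1$ toward a fixed point, and consecutive fixed points are within $\delta^*$ of each other, then the asymptotic error is at most $\delta^*/(1-\lambda)$. Bounds of this kind are known for ADMM under strong convexity [7, 13, 14] and for a regularized iteration [21]. Simonetto [17] dispenses with the contraction and bounds a time average of the residuals, but still assumes slowly moving fixed points.

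Neither hypothesis is available for (1). The solution of a linear program jumps as the cost varies. Even for positive definite $Q$, the multipliers can jump when $b_k$ passes a degenerate value. Moreover, Boley's analysis of ADMM as a matrix recurrence [3, 4] shows that the iteration can take constant steps for a long time, or spiral slowly. Kang and Yang [11] relate such slow behavior on a fixed problem to nearby problems. The question here is what these regimes cost when moving data can bring them back again and again.

Let $z_k,u_k$ be the primal and scaled dual iterates, and put $s_k=z_k+u_k$. The vector $r_k=s_{k+1}-s_k$ is the residual in the optimality conditions of problem $k$. The data enter the pass only through a vector $h_k$, which is a fixed linear function of $(b_k,c_k)$; see Section 2. We say that a finite or infinite run has *speed* $\delta$ and *diameter* $R$ if

$$\|h_{k+1}-h_k\|\le\delta,\qquad \|s_i-s_j\|\le R$$

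for all its data and states. Define

$$\bar\chi=\max_B\|A_B^{-1}A\|,\qquad \kappa=\bar\chi\sqrt{1+\|Q\|/\rho}\ \ge1,$$

where $B$ ranges over the bases of $A$. The number $\bar\chi$ is the condition number familiar from interior point methods [19].

**Theorem 1.** Consider a run with speed $\delta>0$ and diameter $R$, and let $T=\lceil\max\{\sqrt{2R/\delta},\,480\kappa^2\}\rceil$. Then at every pass

$$\|r_k\|\le\sqrt{2R\delta}+850\,\kappa^2\delta+\Big(\frac{240\kappa^2}{T}\Big)^{\lfloor k/T\rfloor/2}R.\tag{2}$$

The last term can be dropped if the run starts at an exact solution, that is, if $r_0=0$.

For a given $R$, the leading term involves neither the dimension nor the conditioning. We have not optimized the number 850. Three further results complete the picture.

- If the data are bounded and every problem is solvable, then $R$ can be bounded in advance, even when the solution sets are unbounded (Theorem 9). The constant in that bound is not explicit.
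- The leading term, with its constant, is attained up to $\frac32\delta$ for every $A$, $Q$ and $\rho$ (Theorem 12). Over all linear programs with $\bar\chi\le\chi$, started exactly and with $\delta\le R$, the worst residual has order $\min\{\sqrt{R\delta}+\chi^2\delta,\ (R^2\delta)^{1/3}\}$ (Corollary 14).
- If $b$ is fixed and feasible and $Q$ is positive definite on $\ker A$, then the asymptotic residual is $O(\delta)$, however degenerate the constraints are (Theorem 15).

The leading term in (2) is the one in Landau's inequality [12] for a curve on a half-line with diameter $R$ and acceleration at most $\delta$. That inequality does not apply here, because a change of active set can alter $r_k$ by far more than $\delta$. We show instead that ADMM behaves like a convex gradient flow, up to an error that its own damping absorbs. We then use a time-weighted energy estimate of the kind Brezis [6] developed for such flows.

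Norms are 2-norms unless marked otherwise. We use Hoffman's bound [10]: the distance from a point to the solution set of a consistent system of linear equations and inequalities is at most the norm of the violation times a constant depending only on the coefficient matrix.

## 2 ADMM Iteration with Moving Data

**Algorithm 1: Pass $k$ of ADMM**

Start with $z,u$.

1. Solve $\begin{pmatrix}Q+\rho I&A^T\\A&0\end{pmatrix}\begin{pmatrix}x\\p\end{pmatrix}=\begin{pmatrix}\rho(z-u)-c_k\\b_k\end{pmatrix}$.
2. Set $\hat z=\max\{0,x+u\}$.
3. Set $\hat u=u+x-\hat z$.

Pass $k+1$ starts with $\hat z,\hat u$.

As in [3], put $v=-u$ and $w=z+v$. After any pass, $z$ and $v$ are nonnegative and complementary, and we assume this at the start as well. Thus the *state* $s=z-v$ has positive part $z$, negative part $v$ and absolute value $w$. Step 1 gives $x=Nw+h_k$, where $M=(Q/\rho+I)^{-1}$ and

$$N=M-MA^T(AMA^T)^{-1}AM,\qquad h_k=MA^T(AMA^T)^{-1}b_k-Nc_k/\rho.$$

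The first term of $h_k$ minimizes $x^TM^{-1}x$ subject to $Ax=b_k$, and $\|N\|\le1$. Hence

$$\|h_{k+1}-h_k\|\le\sqrt{1+\|Q\|/\rho}\;\|A^+(b_{k+1}-b_k)\|+\|c_{k+1}-c_k\|/\rho .$$

The whole pass is the recurrence

$$s_{k+1}=s_k+r_k,\qquad r_k=h_k-G(s_k),\qquad G(s)=z-Nw.\tag{3}$$

The map $G$ is continuous, linear on each orthant, and independent of $b_k,c_k$. During pass $k$ we have

$$Ax=b_k,\qquad x-z=r_k,\qquad Qx+c_k+A^Tp-\rho v=-\rho r_k .$$

So $r_k$ is the error in the optimality conditions. In particular, $G(s)=h_k$ exactly when $z$ solves problem $k$ with multiplier $\rho v$. Problem $k$ is therefore solvable exactly when $h_k$ is in the range of $G$. The usual stopping quantities satisfy $\|x-\hat z\|^2+\|\hat z-z\|^2\le\|r_k\|^2$, with equality if no entry of $s$ changes sign.

Dividing $Q$ and $c_k$ by $\rho$ reduces the iteration to the case $\rho=1$. **We take $\rho=1$ in all proofs.**

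Let $P$ be the orthogonal projector onto $\ker A$. For two states $s,s'$, let $\Delta$ denote the primed value minus the unprimed one, and put

$$\Delta g=G(s')-G(s),\qquad\Delta y=N\Delta w,\qquad a^2=\|\Delta g\|^2+\Delta y^TQ\Delta y,\qquad E=\Delta s^T\Delta g,$$

with $a\ge0$.

**Lemma 2.** Any two states satisfy

a. $\Delta z=\Delta y+\Delta g$, $\ A\Delta y=0$, and $P\Delta v=P(Q\Delta y-\Delta g)$;

b. $E=a^2+z^Tv'+z'^Tv$;

c. $\bar\chi\|P\Delta v\|\le\kappa a$.

*Proof:* Subtracting two copies of step 1 with the same data gives $A\Delta y=0$ and $P(Q\Delta y+\Delta y-\Delta z-\Delta v)=0$. With the definition of $G$, this is (a). By (a),

$$E=\|\Delta g\|^2+\Delta y^T(\Delta g+\Delta v)-\Delta v^T\Delta z=a^2-\Delta v^T\Delta z,$$

and complementarity gives (b). Finally, $\|P\Delta v\|\le\|Q\Delta y\|+\|\Delta g\|\le\sqrt{1+\|Q\|}\,a$ by the Cauchy–Schwarz inequality. ∎

In particular $G$ is *firmly nonexpansive*, meaning that $\|\Delta g\|^2\le E$. This well-known property implies

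$$\|\Delta g\|\le\sqrt E\le\|\Delta s\|,\qquad\|\Delta s-\Delta g\|^2\le\|\Delta s\|^2-E.\tag{4}$$

The next lemma is a standard form of proximity in linear programming; compare [8].

**Lemma 3.** For every $d\in\mathbb R^n$ there is a vector $e$ such that $Ae=Ad$, each $e_i$ lies between $0$ and $d_i$, and

$$\|e-f\|\le\bar\chi\|f\|\quad\text{for every }f\text{ with }Af=Ad .$$

*Proof:* Among the vectors with the first two properties, choose $e$ of least 1-norm. Consider the polyhedron of all $e'$ with $Ae'=Ad$ that are supported on the support of $e$ and satisfy $e_i'e_i\ge0$ for all $i$. If it had a nonzero recession direction, we could subtract a small multiple of that direction from $e$ and reduce the 1-norm. So it is bounded, and $e$ is a convex combination of its vertices.

Each vertex uses linearly independent columns of $A$. It therefore equals $\Pi_Bf$ for some basis $B$, where $\Pi_B$ is the projector along $\ker A$ onto the vectors supported on $B$. Now $\|\Pi_B\|=\|A_B^{-1}A\|$, and $\|I-\Pi\|\le\|\Pi\|$ for every nonzero projector $\Pi$ [18]. The bound follows by convexity. ∎

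Under strict convexity the residual also controls the primal error, whatever the multipliers do.

**Lemma 4.** Suppose $Q$ is positive definite on $\ker A$ and problem $k$ is feasible, with solution $x_k^*$. Then $\|z_k-x_k^*\|\le C\|r_k\|$, where $C$ depends only on $A,Q,\rho$.

*Proof:* Take $s=s_k$ and $G(s')=h_k$, so that $\Delta g=r_k$. Apply Lemma 3 to $d=\Delta z$ and $f=\Delta g$. Since $\Delta v_i\Delta z_i\le0$ for each $i$, we have $\Delta v^T(\Delta z-e)\le0$. Hence

$$\Delta v^T\Delta y\le\Delta v^T(e-\Delta g)\le\kappa a\|r_k\|.$$

It follows that $a^2=\|r_k\|^2+\Delta y^T(r_k+\Delta v)\le(a+\|\Delta y\|+\kappa a)\|r_k\|$. By hypothesis $\|\Delta y\|$ is at most a constant times $a$. So $a$, and with it $\|\Delta z\|\le\|\Delta y\|+\|r_k\|$, is at most a constant times $\|r_k\|$. ∎

## 3 An Auxiliary Function that Acts as a Potential

The map $G$ is not a gradient, as the complex eigenvalues found in [3] show. This section constructs a substitute for the missing potential. For a feasible right-hand side $b$ and $v\ge0$, let

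$$\Psi_b(v)=\min\{v^Tt:\ At=b,\ t\ge0\}\ \ge0 .$$

This function vanishes exactly when $v$ is complementary to some feasible point.

**Lemma 5.** Let $s,s'$ be states, and let $f$ satisfy $A(z+f)=b$. Then

$$\Psi_b(v')-\Psi_b(v)\le z^Tv'+f^T\Delta v+\kappa a\|f\| .$$

*Proof:* Let $t^*$ attain $\Psi_b(v)$, and apply Lemma 3 to $d=t^*-z$. The point $t=z+e$ lies entrywise between $z$ and $t^*$, so it is feasible. Where $v_i>0$ we have $z_i=0$ and thus $t_i\le t_i^*$. So $t$ also attains $\Psi_b(v)$, and

$$\Psi_b(v')-\Psi_b(v)\le\Delta v^Tt=z^Tv'+f^T\Delta v+\Delta v^T(e-f).$$

Since $e-f\in\ker A$, Lemmas 2(c) and 3 bound the last term by $\kappa a\|f\|$. ∎

For a sequence of states, a subscript $j$ on $\Delta s$, $\Delta g$ or $E$ refers to the pair $s_j,s_{j+1}$.

**Lemma 6.** Let $s_0,\dots,s_T$ be states with $\|G(s_j)-G(s_T)\|\le\nu$ for all $j$. There are numbers $\sigma_j\ge-\frac12\kappa^2\nu^2$, with $\sigma_T=0$, such that for $j<T$

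$$(s_j-s_T)^T\Delta g_j\le\sigma_{j+1}-\sigma_j+2\big(\kappa\nu+\|\Delta s_j\|\big)\sqrt{E_j}.\tag{5}$$

*Proof:* Write $\bar z,\bar v,\bar w$ for the vectors belonging to $s_T$, and let $\Psi=\Psi_{A\bar z}$. For a state $s$ put $g=G(s)-G(s_T)$ and $y=N(w-\bar w)$, so that $z-\bar z=y+g$ and $Ay=0$. Define

$$\sigma(s)=\tfrac12\|g\|^2+\tfrac12y^TQy+\bar z^Tv-(v-\bar v)^Tg-2\Psi(v),$$

and let $\sigma_j=\sigma(s_j)$. Clearly $\sigma_T=0$. (A doubled dual gap also appears in the potential of Zhang and Luo [20] for a nonconvex augmented Lagrangian method.)

1. *The lower bound.* We estimate $\Psi(v)$ twice. First, $\Psi(v)\le\bar z^Tv$. Second, apply Lemma 3 to $d=\bar z-z$ and $f=-g$. The point $z+e$ is feasible, and $e_i\le0$ wherever $\bar v_i>0$. With $\bar a^2=\|g\|^2+y^TQy$, Lemma 2(c) gives
$$\Psi(v)\le v^Te\le(v-\bar v)^Te\le-(v-\bar v)^Tg+\kappa\bar a\|g\| .$$
Adding the two estimates yields $\sigma(s)\ge\frac12\bar a^2-\kappa\bar a\|g\|\ge-\frac12\kappa^2\|g\|^2$.

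2. *The increment.* Let $s=s_j$ and $s'=s_{j+1}$. We have $s-s_T=g+y-(v-\bar v)$. By Lemma 2(a) and $y=z-\bar z-g$,
$$y^T\Delta g=y^TQ\Delta y-y^T\Delta v=y^TQ\Delta y-z^Tv'+\bar z^T\Delta v+g^T\Delta v .$$
Expanding the differences gives
$$g^T\Delta g+y^TQ\Delta y=\Delta\big(\tfrac12\|g\|^2+\tfrac12y^TQy\big)-\tfrac12a^2,$$
$$-(v-\bar v)^T\Delta g=-\Delta\big((v-\bar v)^Tg\big)+g^T\Delta v+\Delta v^T\Delta g .$$
Together these show that
$$(s-s_T)^T\Delta g=\Delta\sigma+2(\Delta\Psi+g^T\Delta v)-z^Tv'-\tfrac12a^2+\Delta v^T\Delta g .$$
Lemma 5 with $f=-g$ bounds the right side by $\Delta\sigma+2\kappa\nu a+z^Tv'+\Delta v^T\Delta g$. By Lemma 2(b) and (4), $a\le\sqrt E$ and $z^Tv'\le E\le\|\Delta s\|\sqrt E$. Also $\Delta v^T\Delta g\le\|\Delta s\|\sqrt E$. This proves (5). ∎

## 4 The Square-Root Law

We first bound the last residual in a window of passes. The largest residual in the window appears on the right, but with a small coefficient when the window is long.

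**Lemma 7.** Consider passes $0,\dots,T$ of a run with speed $\delta>0$, where $T\ge1$ and $\|s_T-s_0\|\le\frac12\delta T^2$. Let $\mu=\max_{j\le T}\|r_j\|$. Then

$$\|r_T\|^2\le\delta^2\big(T+\tfrac12\big)^2+\frac{40\kappa^2}{T}(2\mu+T\delta)^2 .$$

*Proof:* Since $G(s_j)=h_j-r_j$, Lemma 6 applies with $\nu=2\mu+T\delta$. Put

$$q_j=jr_j+s_T-s_j .$$

Then $q_0=s_T-s_0$ and $q_T=Tr_T$, and

$$q_{j+1}-q_j=(j+1)(r_{j+1}-r_j)=(j+1)(h_{j+1}-h_j-\Delta g_j).\tag{6}$$

1. *The effect of the pass.* Let $\tilde q_j=q_j-(j+1)\Delta g_j$ and $\beta=2\kappa\nu+3\mu\le\frac72\kappa\nu$. We use $r_j^T\Delta g_j=E_j$, inequality (5), and $\|\Delta g_j\|^2\le E_j\le\mu\sqrt{E_j}$ to obtain
$$\begin{aligned}\|\tilde q_j\|^2-\|q_j\|^2&=2(j+1)\Big[-jE_j+(s_j-s_T)^T\Delta g_j+\tfrac{j+1}2\|\Delta g_j\|^2\Big]\\&\le2(j+1)(\sigma_{j+1}-\sigma_j)-(j+1)^2E_j+2(j+1)\beta\sqrt{E_j}\\&\le2(j+1)(\sigma_{j+1}-\sigma_j)+\beta^2 .\end{aligned}$$

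2. *The effect of the data.* Let $\ell_j=\frac12\delta\,(T^2+j(j+1))$, so that $\ell_{j+1}-\ell_j=(j+1)\delta$. By (6), $\|q_{j+1}\|\le\|\tilde q_j\|+(\ell_{j+1}-\ell_j)$. The Cauchy–Schwarz inequality then gives
$$\frac{\|q_{j+1}\|^2}{\ell_{j+1}}\le\frac{\|\tilde q_j\|^2}{\ell_j}+\ell_{j+1}-\ell_j .$$

3. *Summation.* Let $\alpha_j=(j+1)/\ell_j$ and $\alpha_{-1}=0$. The inequality $\alpha_{j+1}\ge\alpha_j$ is equivalent to $T^2\ge(j+1)(j+2)$, so it holds for $j\le T-2$. Since $\sigma_T=0$,
$$2\sum_{j<T}\alpha_j(\sigma_{j+1}-\sigma_j)=-2\sum_{j<T}(\alpha_j-\alpha_{j-1})\sigma_j\le\alpha_{T-1}\kappa^2\nu^2\le\frac T{\ell_0}\kappa^2\nu^2 .$$
Summing steps 1 and 2, and using $\|q_0\|\le\ell_0$, we get
$$\frac{T^2\|r_T\|^2}{\ell_T}\le\ell_T+\frac T{\ell_0}\big(\kappa^2\nu^2+\beta^2\big)\le\ell_T+\frac{53}4\,\frac T{\ell_0}\kappa^2\nu^2 .$$
The lemma follows because $\ell_T=\delta T(T+\frac12)\le3\ell_0$. ∎

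*Proof of Theorem 1:* Let $\omega=240\kappa^2/T\le\frac12$ and $\varepsilon=\delta(T+\frac12)$. We have $R\le\frac12\delta T^2$ and $(2\mu+T\delta)^2\le6\mu^2+3\varepsilon^2$. So Lemma 7 gives, for $k\ge T$,

$$\|r_k\|^2\le\big(1+\tfrac\omega2\big)\varepsilon^2+\omega\max_{k-T\le j\le k}\|r_j\|^2 .$$

Put $\bar\varepsilon^2=\varepsilon^2(1+\frac\omega2)/(1-\omega)$ and $\gamma_k=\max\{0,\|r_k\|^2-\bar\varepsilon^2\}$. Then $\gamma_k\le\omega\max_{k-T\le j\le k}\gamma_j$. Since $\omega<1$, the index $j=k$ can be removed from the maximum. Every $\gamma_j$ is at most $R^2$, so induction gives $\gamma_k\le\omega^{\lfloor k/T\rfloor}R^2$.

For $\omega\le\frac12$ we have $(1+\frac\omega2)/(1-\omega)\le1+3\omega$. Hence

$$\bar\varepsilon\le\big(1+\tfrac32\omega\big)\varepsilon\le\delta(T+361\kappa^2)\le\sqrt{2R\delta}+850\kappa^2\delta ,$$

which proves (2). If $r_0=0$, we can put any number of copies of pass $0$ in front of the run without changing its speed or diameter. This makes the last term of (2) arbitrarily small. ∎

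When $\kappa$ is very large, the following bound is better.

**Theorem 8.** A run with speed $\delta$, diameter $R$ and $r_0=0$ satisfies $\|r_k\|\le6(R^2\delta)^{1/3}$ at every pass.

*Proof:* It suffices to treat a finite run. Let $\mu\le R$ be its largest residual norm, assume $\mu>0$, and let $T=\lceil2R/\mu\rceil\le3R/\mu$. Put copies of pass $0$ in front if necessary, and renumber so that $\|r_T\|=\mu$.

By (3) and (4), $r_{j+1}^T\Delta g_j\ge(h_{j+1}-h_j)^T\Delta g_j\ge-\delta\mu$. Therefore

$$\|r_{j+1}\|^2-\|r_j\|^2+\|r_{j+1}-r_j\|^2=2r_{j+1}^T(h_{j+1}-h_j-\Delta g_j)\le4\delta\mu .$$

Summing gives $\sum_{0\le j<T}\|r_{j+1}-r_j\|^2\le4T\delta\mu$. By (6) and the Cauchy–Schwarz inequality, $T\mu\le R+2T^2\sqrt{\delta\mu}$. Since $R\le T\mu/2$, we get $\mu\le16T^2\delta\le144R^2\delta/\mu^2$. ∎

## 5 The Iterates Stay Bounded

Theorem 1 would be of limited use if moving data could gradually wind up the iterates along an unbounded solution set. We show that bounded, solvable data cannot do this, however fast they move. The induction on dimension follows the pattern of the perceptron boundedness theorem [2]; see also [15].

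Call a map $G$ of a Euclidean space into itself *admissible* if it is firmly nonexpansive and is linear on each of finitely many polyhedral cones that cover the space. The map in (3) is admissible.

The zero set $K$ of an admissible map is convex, being the fixed point set of the nonexpansive map $I-G$. It is also a finite union of polyhedral cones, so it is a polyhedral cone. For $q\in K$ and $\lambda>0$ we have $G(s)^T(s-\lambda q)\ge0$. Letting $\lambda\to\infty$ shows that the range of $G$ lies in the polar cone

$$K^\circ=\{h:\ h^Tq\le0\text{ for all }q\in K\}.$$

**Theorem 9.** For each admissible $G$ there is a constant $\Gamma$ such that, whenever $h_k\in K^\circ$ and $\|h_k\|\le\eta$ for all $k$, the recurrence $s_{k+1}=s_k-G(s_k)+h_k$ satisfies

$$\|s_k\|\le2\|s_0\|+\Gamma\eta .$$

In particular, this holds for ADMM when every problem (1) is solvable, with $\Gamma$ depending only on $A,Q,\rho$.

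*Proof:* We use induction on the dimension, the case of dimension zero being trivial. By scaling, assume $\eta=1$. Then $\|s_{k+1}\|\le\|s_k\|+1$.

1. *Reduction.* Call a finite run $s_0,\dots,s_k$ an *escape* if $\|s_j\|\ge\|s_0\|$ for all $j$ and $\|s_k\|>2\|s_0\|$. It suffices to find $\Lambda$ such that every escape starts at norm less than $\Lambda$. Indeed, take any run, put $\Lambda'=\max\{\|s_0\|,\Lambda+1\}$, and suppose $\|s_k\|>\Lambda'$. Let $i<k$ be the last index with $\|s_i\|\le\Lambda'$. Then $\|s_i\|\ge\Lambda$, so $s_i,\dots,s_k$ is not an escape. Hence $\|s_k\|\le2\Lambda'$, and $\Gamma=2\Lambda+2$ works.

2. *The direction of escape.* Suppose instead that there is a sequence of escapes with $\|s_0\|\to\infty$. We may assume $s_0/\|s_0\|\to q$. From $\|s_1\|\ge\|s_0\|$ we get $\|q-G(q)\|\ge1$, so (4) forces $G(q)=0$.

   Let $G_q$ be the directional derivative of $G$ at $q$. It is admissible, and for some $\tau>0$ we have $G(q+d)=G_q(d)$ whenever $\|d\|\le\tau$. Homogeneity gives $G_q(d+\lambda q)=G_q(d)$ for all real $\lambda$. The zero set of $G_q$ is $K+\mathbb Rq$, so its range lies in $K^\circ\cap q^\perp$. Thus $G_q$ restricts to an admissible map of $q^\perp$, and the polar of its zero set in that space is $K^\circ\cap q^\perp$. Let $\Gamma'$ be the constant given by the induction hypothesis.

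3. *Motion near that direction.* Write $s_j=\alpha_jq+d_j$ with $d_j\perp q$. Suppose $\alpha_j>0$ and $\|d_j\|\le\tau\alpha_j$ for all $j<k$. Then $G(s_j)=G_q(d_j)$ for these $j$, and so
$$\alpha_0-\alpha_k=\sum_{j<k}|q^Th_j| .$$
Let $h_j'$ be the projection of $h_j$ onto $K^\circ\cap q^\perp$. Then $\|h_j'\|\le1$, and Hoffman's bound gives $\|h_j-h_j'\|\le C|q^Th_j|$ with a fixed $C\ge1$. Compare $d_j$ with the run of $G_q$ that starts at $d_0$ and is driven by $h_j'$. Since $I-G_q$ is nonexpansive,
$$\|d_k\|\le2\|d_0\|+\Gamma'+C(\alpha_0-\alpha_k).\tag{7}$$

4. *The contradiction.* Put $L=2(2\|d_0\|+\Gamma')$. Along our sequence of escapes, $(L+1)/\alpha_0\to0$. Fix an escape for which $L\le\tau(\alpha_0-L)$ and $2C(L+1)\le\alpha_0$. We claim that all its states satisfy
$$\|d_k\|\le L,\qquad\alpha_0-L\le\alpha_k\le\alpha_0 .$$
This holds for $k=0$. If it holds before index $k$, then step 3 applies, and moreover $\|d_k\|\le L+1$ and $0<\alpha_0-L-1\le\alpha_k\le\alpha_0$. Since $\|s_k\|\ge\alpha_0$, we have $\alpha_0^2-\alpha_k^2\le\|d_k\|^2$. Therefore
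$$\alpha_0-\alpha_k\le\|d_k\|^2/\alpha_0\le\|d_k\|/(2C).$$
Now (7) gives $\|d_k\|\le L$, and the claim follows. Thus every state of the escape has norm at most $\alpha_0+L<2\|s_0\|$, a contradiction. ∎

We can now state the square-root law with hypotheses on the problems alone.

**Corollary 10.** Fix $A,Q,\rho$, a starting state, and a compact set $H$ of vectors $h$ that belong to solvable problems. Consider the infinite runs with $h_k\in H$ and speed $\delta\in(0,1]$.

a. There is a constant $C$ such that all these runs satisfy $\limsup_k\|r_k\|\le C\sqrt\delta$. If $Q$ is positive definite on $\ker A$, the same holds for $\|z_k-x_k^*\|$.

b. If the set $G^{-1}(H)$ of all optimal states has finite diameter $R_H$, then $\limsup_k\|r_k\|\le(\sqrt{2R_H}+o(1))\sqrt\delta$ as $\delta\to0$, uniformly over the runs.

*Proof:* By Theorem 9 all the states lie in one closed ball, so (a) follows from Theorem 1 and Lemma 4. By (a), $G(s_k)$ is eventually within $2C\sqrt\delta$ of $H$. By compactness, the points of the ball with this property are within $o(1)$ of $G^{-1}(H)$. Applying Theorem 1 to a tail of the run gives (b). ∎

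If we give up the explicit value of $\kappa$, the law extends beyond ADMM.

**Theorem 11.** For every admissible $G$, Theorem 1 holds for the recurrence $s_{k+1}=s_k-G(s_k)+h_k$, with some $\kappa\ge1$ depending only on $G$.

*Proof:* Section 4 used only (4) and Lemma 6, so it suffices to prove Lemma 6 for $G$. Choose a cone $C_j$ of linearity containing $s_j$. The polyhedral cones $G(C_j)$ all contain $0$, and each comes within $\nu$ of $G(s_T)$. By Hoffman's bound they have a common point $\bar h$ within a constant times $\nu$ of $G(s_T)$. A second application gives $t_j\in C_j$ with $G(t_j)=\bar h$ and $\|t_j-s_j\|\le\kappa\nu$. There are only finitely many families of cones, so $\kappa$ depends only on $G$.

Apply $E\ge0$ to the pair $t_i$ and $t_j+\epsilon(s_j-t_j)$, divide by $\epsilon$, and let $\epsilon\downarrow0$. This gives

$$(G(s_j)-\bar h)^T(t_j-t_i)\ge0\qquad\text{for all }i,j .$$

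Hence the numbers $\sigma_j=(G(s_j)-\bar h)^T(t_j-t_T)$ are nonnegative, $\sigma_T=0$, and

$$\sigma_{j+1}-\sigma_j\ge(t_j-t_T)^T\Delta g_j\ge(s_j-s_T)^T\Delta g_j-2\kappa\nu\sqrt{E_j}.\qquad∎$$

For example, a proximal point step for the optimality conditions of (1), in a fixed positive definite metric, has the form $\zeta_{k+1}=J(\zeta_k+h_k)$. Here $h_k$ is linear in $(b_k,c_k)$, and $J$ is the resolvent for zero data. The map $I-J$ is admissible in that metric, and $s_k=\zeta_k+h_k$ satisfies $s_{k+1}=J(s_k)+h_{k+1}$. So Theorems 9 and 11 cover the proximal method of multipliers. They also cover the primal-dual hybrid gradient method for linear programs, which is such a step when the product of its step sizes is less than $\|A\|^{-2}$ [9].

## 6 Tracking Properties of the Regimes

On an orthant, $I-G$ is the matrix $(N-F)D$, where the diagonal $0/1$ matrix $F$ flags the negative entries and $D=I-2F$. This is similar to the matrix $D(N-F)$ whose spectrum is studied in [3]. We distinguish three situations.

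### (a) Constant steps

The eigenvalue $1$ accounts for the first term of (2).

**Theorem 12.** For every $A,Q,\rho$ and $0<\delta\le R$, there is a run on solvable problems with speed $\delta$, diameter $R$ and $r_0=0$ in which some residual has norm at least

$$\max\Big\{\sqrt{2R\delta}-\tfrac32\delta,\ \sqrt{R\delta/3}\Big\}.$$

If $Q$ is not positive definite on $\ker A$, the run can be chosen with a fixed $b$ that does not depend on $\delta$.

*Proof:* We will find a state $s_0$ and a unit vector $d$ such that $G$ is constant on the segment from $s_0$ to $s_0+Rd$, and each $h_k=G(s_0)+k\delta d$ belongs to a solvable problem. While the run stays on the segment,

$$r_k=k\delta d,\qquad s_{k+1}=s_0+\tfrac12k(k+1)\delta d .$$

Stop at the largest $k$ with $\frac12k(k+1)\delta\le R$. Then $k\ge1$ and $2R/\delta<(k+1)(k+2)\le\min\{(k+\frac32)^2,6k^2\}$, which gives the bound.

Let $\mathbf 1$ be the vector of ones, and fix $\Lambda>R$. Choose a coordinate vector $e_i\notin\ker A$, and let $d$ be $(I-P)e_i$, normalized. Put

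$$s_0=-\Lambda\mathbf 1,\qquad b_k=k\delta Ad,\qquad c_k=\Lambda\mathbf 1-k\delta Qd .$$

On the negative orthant $G(s)=Ns$, and $Nd=0$. Step 1 of Algorithm 1 shows that $h_k=G(s_0)+k\delta d$. A nonnegative multiple of $e_i$ is feasible. Up to a constant, the objective is $\frac12(x-k\delta d)^TQ(x-k\delta d)+\Lambda\mathbf 1^Tx$, so the minimum is attained.

Now suppose $U=\ker A\cap\ker Q\ne\{0\}$. Choose $e_i$ with a nonzero projection onto $U$, and let $-d$ be that projection, normalized. Put

$$s_0=\Lambda\mathbf 1,\qquad b=As_0,\qquad c_k=-Qs_0-k\delta d .$$

On the positive orthant $G(s)=s-Ns$, and $Nd=d$. The state $s_0$ is optimal for $k=0$, so again $h_k=G(s_0)+k\delta d$. The vector $-d$ is a positive multiple of $e_i$ plus vectors in the ranges of $Q$ and $A^T$. Hence the objective is bounded below on the feasible set, and a quadratic program with this property is solvable. ∎

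### (b) Spirals

Complex eigenvalues account for the second term. Data that rotate at the frequency of a spiral drive it into resonance.

**Theorem 13.** Let $Q=0$, $\bar\chi>1$ and $R\ge8\bar\chi^3\delta$. There is an infinite run on solvable problems with speed $\delta$, diameter $R$ and $r_0=0$ such that $\lim_k\|r_k\|\ge\bar\chi^2\delta$.

*Proof:* Let the basis $B$ attain $\bar\chi$. The norm of a projector is the cosecant of the smallest angle between its range and its kernel [18]. So $\bar\chi=1/\sin\theta$, where $\theta\in(0,\pi/2)$ is the smallest angle between $\ker A$ and the vectors supported on $B$.

Consider the orthant that is positive on $B$ and negative elsewhere. Since $N=P$, there we have $I-G=P(I-F)+(I-P)F$. Take principal unit vectors $f_1$, supported on $B$, and $l=f_1\cos\theta+f_2\sin\theta\in\ker A$, where $f_2$ is a unit vector supported off $B$. Then $Pf_1=l\cos\theta$ and $Pf_2=l\sin\theta$. Identify the span of $f_1,f_2$ with $\mathbb C$. Substitution shows that $I-G$ acts on it as multiplication by $\lambda=e^{i\theta}\cos\theta$, as in [1].

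Start deep inside the orthant, with $h_0=G(s_0)$ and $h_k-h_{k-1}=\delta e^{ik\theta}$. Then $r_k=\lambda r_{k-1}+\delta e^{ik\theta}$, so

$$r_k=\frac{\delta\,(e^{ik\theta}-\lambda^k)}{1-\cos\theta},\qquad\text{where}\qquad\bar\chi^2\le\frac1{1-\cos\theta}\le2\bar\chi^2 .$$

Both $|1-e^{i\theta}|$ and $|1-\lambda|$ are at least $\sin\theta$. Hence every sum of consecutive residuals has norm at most $8\bar\chi^3\delta\le R$. If $s_0$ is deep enough, the states $s_k$ and the points $s_k+r_k/(1-\lambda)$ all lie in the orthant. The latter points solve $G(s)=h_k$, so each problem is solvable. ∎

**Corollary 14.** Let $\chi\ge1$ and $0<\delta\le R$. Consider all runs on solvable linear programs with $\bar\chi\le\chi$, speed $\delta$, diameter $R$ and $r_0=0$. The supremum of their residual norms lies within absolute constant factors of

$$\min\big\{\sqrt{R\delta}+\chi^2\delta,\ (R^2\delta)^{1/3}\big\}.$$

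*Proof:* Theorems 1 and 8 give the upper bound. Theorem 12 with $A=(1\ \ 0)$, for which $\bar\chi=1$, gives the lower bound $\sqrt{R\delta/3}$.

Let $\chi'=\min\{\chi,(R/(8\delta))^{1/3}\}$. If $\chi'<\sqrt2$, then $\chi'^2\delta\le2\sqrt{R\delta}$. Otherwise take $A=(\sin\theta\ \ \cos\theta)$ with $\sin\theta=1/\chi'$. This matrix has $\bar\chi=\chi'$, and Theorem 13 gives the lower bound $\chi'^2\delta$. In both cases the supremum is at least an absolute constant times $\sqrt{R\delta}+\chi'^2\delta$, which is at least a quarter of the stated minimum. ∎

### (c) Fixed constraints and a strictly convex cost

Theorem 12 leaves open the case where $b$ is fixed and $Q$ is positive definite on $\ker A$. The multipliers can still be non-unique, and constant steps can still occur. However, the possible lengths of those steps form a finite set that does not depend on the cost.

**Theorem 15.** Suppose $b_k=b$ is fixed and feasible, and $Q$ is positive definite on $\ker A$. There is a constant $C$, depending only on $A,Q,\rho$, such that every run satisfies

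$$\sum_{j<k}\|r_j\|^2\le2\Psi_b(v_0)+C\|r_0\|^2+C\sum_{j<k}\|h_{j+1}-h_j\|^2 .\tag{8}$$

If the run has speed $\delta$, then $\|r_k\|\le\|r_0\|+C\delta$ at every pass. If it is also infinite, then $\limsup_k\|r_k\|\le C\delta$.

*Proof:* The constant $C$ may grow from line to line. Consider the pair $s=s_j$, $s'=s_{j+1}$, so that $r_j=\Delta z-\Delta v$. By hypothesis $\|\Delta y\|\le Ca$, and Lemma 2 gives

$$\|\Delta z\|+\|Pr_j\|\le C\sqrt{E_j}.\tag{9}$$

1. Since $b$ is fixed, $h_{j+1}-h_j\in\ker A$. Expanding $r_{j+1}=(r_j-\Delta g_j)+(h_{j+1}-h_j)$ and using (4) and (9), we find
$$\|r_{j+1}\|^2\le\|r_j\|^2-\tfrac12E_j+C\|h_{j+1}-h_j\|^2.\tag{10}$$
Lemma 5 with $f=r_j$, together with (9), gives
$$\Psi_b(v_{j+1})-\Psi_b(v_j)\le E_j-\|r_j\|^2+C\|r_j\|\sqrt{E_j}\le-\tfrac12\|r_j\|^2+CE_j .$$
Summing this inequality and (10) proves (8).

2. Let $S=\{i:\ v_i+v_i'>z_i+z_i'\}$. By Lemma 2(b), $(z+z')^T(v+v')\le E_j$. So the part of $z$ on $S$ and the part of $\Delta v$ off $S$ both have norm at most $\sqrt{E_j}$.

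   Let $P_S$ be the orthogonal projector onto the subspace of vectors in the range of $A^T$ that are supported on $S$. By (9), both $Pr_j$ and the part of $r_j$ off $S$ have norm at most $C\sqrt{E_j}$. Hence $\|r_j-P_Sr_j\|\le C\sqrt{E_j}$. Also $r_j=x-z$ with $Ax=b$, so $P_Sr_j=P_SA^+b-P_Sz$. Therefore
$$\|r_j-P_SA^+b\|\le C\sqrt{E_j}.$$

3. Suppose the run has speed $\delta$ and $\|r_{j+1}\|>\|r_j\|$. The increase is at most $\delta$ by (4), and $E_j\le C\delta^2$ by (10). By step 2, the interval $[\|r_j\|,\|r_{j+1}\|]$ lies within $C\delta$ of one of the at most $2^n$ numbers $\|P_SA^+b\|$. So all these intervals lie in one set of measure at most $2^{n+1}C\delta$.

   If $i<k$ and $\|r_i\|<\|r_k\|$, such intervals cover $[\|r_i\|,\|r_k\|]$. After enlarging $C$, we conclude that $\|r_k\|\le\|r_i\|+C\delta$ for all $i\le k$. For an infinite run, (8) gives $\liminf_i\|r_i\|\le C\delta$, and the last assertion follows. ∎

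## 7 Example

Take $\rho=1$ and

$$\min\ \tfrac12(x_1^2+x_2^2)+x_1+x_2\quad\text{s.t.}\quad x_1-x_2=b,\ x\ge0 .$$

This problem is strictly convex and strictly feasible for every $b$. Its solution $x^*=(\max\{b,0\},\max\{-b,0\})$ is Lipschitz in $b$. The multiplier, however, is $v=(2-b,\,0)$ for $b<0$ and $v=(0,\,2+b)$ for $b>0$. It jumps by $2\sqrt2$ at $b=0$.

Let $b_k=k\epsilon$, so that $\delta=\epsilon/\sqrt2$. Start from $z=0$ and $v=(2,0)$, which is the exact solution at $b=0$ reached from negative $b$. As long as $z=0$ and $v_1+v_2=2$, step 1 of Algorithm 1 returns $x=(b_k/2,-b_k/2)$. Hence

$$z_k=0,\qquad v_k=\Big(2-\tfrac14\epsilon k(k-1),\ \tfrac14\epsilon k(k-1)\Big)$$

whenever $\epsilon k(k-1)\le8$. The iterate $z_k$ does not move until the multiplier has crossed the whole jump.

For $\epsilon=10^{-6}$ this lasts through pass $2828$. The error in $z_k$ is then $2.828\times10^{-3}$, although the solution moves only $10^{-6}$ per pass and is nondegenerate at every pass after the first. The residual is $b_k/\sqrt2\approx2.00\times10^{-3}$, which matches the value $\sqrt{2R\delta}=2\times10^{-3}$ for $R=2\sqrt2$. To make this peak error ten times smaller, the data must move about a hundred times more slowly.
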